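\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\Dkl}{\mathrm{D_{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Self-Information Bandits on Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the informational multi-armed bandit of Weinberger and Yemini, each arm is a memoryless source, and the player earns, but does not see, the self-information of the symbol it samples. This paper asks whether the sources need to be random at all. Each arm emits an arbitrary sequence, and a symbol pays its self-information under the running empirical distribution of its arm. That distribution also counts the symbols the player missed, so the reward is still hidden, and later samples cannot recover it. For $K$ arms, $S$ symbols and $T\geq KS$ rounds, an algorithm is proposed whose regret on any sequences fixed in advance is $\tilde O(\sqrt{KT}+KS)$, the order known for memoryless sources. If the sequences may react to the player, the minimax regret rises to $\tilde\Theta(\sqrt{SKT})$. More generally, with $B$ bits of adaptivity per arm it is $\tilde\Theta(\sqrt{KT\min\{B+1,S\}}+KS)$. The main tool is a penalty on recent play, applied at all time scales, which makes exponential weights robust to feedback errors that cancel over intervals.
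\end{abstract}

\section{Introduction}

The multi-armed bandit problem has a stochastic theory \cite{LR}, in which every arm has a fixed reward distribution, and a nonstochastic one \cite{ACFS}, in which the rewards are arbitrary. In the worst case, passing from the first to the second is almost free. The regret of $K$ arms over $T$ rounds remains $\tilde O(\sqrt{KT})$, even if the rewards react to the past choices of the player. The proofs rely on the player seeing the reward of the arm it plays.

Weinberger and Yemini \cite{WY} introduced a bandit in which it does not. In their informational multi-armed bandit (IMAB), arm $i$ draws independent and identically distributed (IID) symbols from a probability mass function (PMF) $p_i$, and a symbol $x$ pays $-\log p_i(x)$. The player sees only $x$. It can nevertheless learn what it is being paid, because $p_i$ never changes. On an alphabet of size $S$, their bias-corrected upper confidence bound algorithm has worst-case regret $\tilde O(\sqrt{KT}+KS)$, as follows from \cite[Thm.~2]{WY} and its proof.

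One of their motivations is anomaly detection, where the monitored streams can hardly be assumed IID. We therefore ask for the nonstochastic theory of the IMAB. Every arm emits an arbitrary symbol in every round, whether or not it is watched, and $p_i$ is replaced by the empirical PMF of all that the arm has emitted so far. A symbol is thus valuable if it is unusual for its own stream. Up to a small term, the best arm is the one with the largest empirical entropy.

The new difficulty is that missed information is lost for good. Suppose that an arm is poor for $T/2$ rounds. A player aiming at regret $\sqrt T$ can sample it only about $\sqrt T$ times, and so learns its frequencies to accuracy $T^{-1/4}$. If the arm then changes and becomes competitive, its rewards are uncertain by about $T^{-1/4}$ in every later round, however often it is played. These errors add up to $T^{3/4}$, and balancing them against a fixed exploration rate gives only $T^{2/3}$. We show that $\sqrt T$ is attainable all the same.

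\paragraph*{Main contributions and paper outline}
Sec.~\ref{sec:model} defines the game. It measures the adversary by the number $B$ of bits per arm that it may choose in reaction to the player. Our main result is that the minimax regret is
\begin{equation}\label{eq:main}
\tilde\Theta\Big(\sqrt{KT\min\{B+1,S\}}+KS\Big),\qquad T\geq KS .
\end{equation}
Sec.~\ref{sec:generic} states a generic algorithm, which compensates a neglected arm in advance for the uncertainty that the neglect will cause. Sec.~\ref{sec:pes} combines it with pessimistic estimates and obtains regret $\tilde O(\sqrt{SKT})$ against every adversary. Sec.~\ref{sec:damp} contains the main algorithmic idea. It shows how to exploit cancellation among the estimation errors, although the choices of the player are correlated with them. This removes $S$ from the leading term. In particular, the order obtained in \cite{WY} for IID arms holds for all fixed sequences. Sec.~\ref{sec:lower} gives the matching lower bounds, and Sec.~\ref{sec:sum} concludes. The proofs are in the appendices.

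\paragraph*{Related work}
Bandits whose objective is the entropy or another functional of the arm have been studied for IID arms \cite{TY,CK,WY}. We are not aware of a nonstochastic treatment of self-information rewards. Bandits with memory \cite{ADT} have losses that depend on the past actions of the player, whereas ours depend on past symbols that it did not see. General bounds for inaccurate feedback \cite{BM} grow with the accumulated magnitude of the errors, which is too large here.

Several of our tools are borrowed. The loss estimator is a logarithmic form of implicit exploration \cite{Neu}. Negative regret proportional to the largest inverse sampling probability comes from \cite{ALNS}, and its implementation as a bonus from \cite{FGMZ}. Discounted averages at many scales were used in online prediction in \cite{KP}, and our decomposition into scales follows the Littlewood--Paley pattern. Their use against feedback errors in Proposition~\ref{prop:damp} appears to be new. Counting bits of adaptivity is standard in adaptive data analysis \cite{Dwork}, and \cite{BY} shows that adaptive streams can defeat random sampling. The lower bound of order $KS$ uses moment matching, as do the lower bounds for entropy estimation \cite{VV,WuY}.

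\section{Problem Formulation}\label{sec:model}

Logarithms are natural, $[K]=\{1,\dots,K\}$, and $\ip{\cdot}{\cdot}$ is the inner product on $\mathbb R^K$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

There are $K\geq2$ arms, an alphabet $\mathcal X$ of size $S\geq2$, and a horizon $T\geq KS$, all known to the player. In round $t$, an adversary who knows the earlier choices of the player fixes a symbol $x_i(t)\in\mathcal X$ for every arm. The player chooses an arm $I(t)$, possibly at random, and then sees only $x_{I(t)}(t)$. Let
\[
n_i(t):=\big|\{s\leq t: x_i(s)=x_i(t)\}\big| .
\]
The reward of arm $i$ is the empirical self-information $-\log(n_i(t)/t)$. Its sum over all rounds is the logarithm of the size of the type class of $(x_i(t))_{t\in[T]}$. This is within $S\log(T+1)$ of $T$ times the empirical entropy of that sequence.

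The term $\log t$ is common to all arms, so we work with the losses $\ell_i(t):=\log n_i(t)\in[0,\log T]$. The regret is
\begin{equation}
R(T):=\E\Big[\sum_{t=1}^T\ell_{I(t)}(t)-\min_{j\in[K]}\sum_{t=1}^T\ell_j(t)\Big].
\end{equation}

The adversary draws all its private randomness before the game. It is \emph{$B$-adaptive} if, given this randomness, every arm has a list of at most $2^B$ sequences in $\mathcal X^T$ and always emits one of them. The lists are not shown to the player. Thus $B=0$ is the oblivious case, which includes IID arms, and $B=\infty$ is the unrestricted one. We write $R^*_B(T)$ for the minimax regret against $B$-adaptive adversaries.

\begin{rem}
The running empirical PMF cannot be replaced by the final one. Let two arms emit $0$ for $T/2$ rounds, after which one of them, chosen at random, switches to $1$. Under the final PMFs, that arm pays $\log2$ in every round and the other pays nothing. Every player then has regret at least $(T/4)\log2$.
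\end{rem}

\section{The Exponential Weights Algorithm for Hidden Rewards}\label{sec:generic}

The player draws $I(t)$ from a PMF $w(t)$. It records how much each arm has been neglected through
\begin{equation}
\rho_i(0):=1,\qquad \rho_i(t):=\min\Big\{T,\ \max_{s\leq t}\frac1{w_i(s)}\Big\}.
\end{equation}
Let $G:=1+\log T$ and $\eta:=G^{-1}\sqrt{\log K/(KT)}$. Algorithm~\ref{alg} has three inputs:
\begin{itemize}
\item a surrogate loss $g_i(t)\in[0,G]$, computed from $x_i(t)$ and the earlier observations;
\item a bonus coefficient $b\geq0$;
\item a cumulative penalty $\Psi_i(t)$, with $\Psi_i(0)=0$, which given the past is a known, continuous and nondecreasing function of $w_i(t)>0$.
\end{itemize}

\begin{algorithm}[h]
\caption{Exponential weights with a bonus for neglected arms}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State \textbf{find} the PMF with $w_i(t)\propto\exp\big(-\eta\big[\sum_{s<t}\hat g_i(s)-b\rho_i(t)+\Psi_i(t)\big]\big)$
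\State \textbf{play} $I(t)\sim w(t)$ and observe $x_{I(t)}(t)$
\State \textbf{set} $\hat g_i(t)=\eta^{-1}\log\big(1+\eta g_i(t)\I[I(t)=i]/w_i(t)\big)$ for all $i\in[K]$
\EndFor
\end{algorithmic}
\end{algorithm}

Line 2 is implicit, since $\rho_i(t)$ and $\Psi_i(t)$ depend on $w_i(t)$. However, $\log w_i(t)+\eta[\Psi_i(t)-b\rho_i(t)]$ is a continuous increasing bijection of $w_i(t)\in(0,\infty)$ onto $\mathbb R$. Each value of the normalizing constant therefore determines all the weights, and exactly one value makes them sum to one. The solution can be found by bisection.

\begin{prop}\label{prop:generic}
Against any adversary, there is a random variable $Y\geq0$ with $\E Y\leq5G\sqrt{KT\log K}$ such that, for all $j\in[K]$,
\begin{equation}
\sum_{t=1}^T\ip{w(t)}{g(t)+\Psi(t)-\Psi(t-1)}\leq\sum_{t=1}^Tg_j(t)+\Psi_j(T)-b\rho_j(T)+2bK\log T+Y .
\end{equation}
\end{prop}

The term $-b\rho_j(T)$ is a credit that we may spend on overcharging arm $j$. It costs little because it is granted while the arm is rarely played. Table~\ref{tab} lists the two ways in which we spend it.

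\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Result & Adversary & Surrogate & Penalty & Regret\\ \hline
Thm.~\ref{thm:pes} & unrestricted & \eqref{eq:pes} & none & $\tilde O(\sqrt{SKT})$\\
Thm.~\ref{thm:damp} & $B$-adaptive & \eqref{eq:plug} & \eqref{eq:Psi} & $\tilde O(\sqrt{(B+1)KT}+KS)$\\ \hline
\end{tabular}
\caption{The two instances of Algorithm~\ref{alg}.}\label{tab}
\end{table}

\section{Regret Bounds with Pessimistic Count Estimation}\label{sec:pes}

The player estimates $n_i(t)$ by importance weighting:
\begin{equation}
\hat n_i(t):=1+\sum_{s<t}\frac{\I[I(s)=i,\ x_i(s)=x_i(t)]}{w_i(s)} .
\end{equation}
A symbol can occur about $\rho_i$ times without being noticed, so we add pseudo-counts of this order. Let $L:=6\log T$, let $r_i(t)$ be the smallest power of two that is at least $\rho_i(t-1)$, and let $h_i(t):=16Lr_i(t)$. Omitting $i$ and $t$, the plug-in and pessimistic surrogates are
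\begin{align}
g^{\rm plug}&:=\min\{G,\ \log(\hat n+h)\},\label{eq:plug}\\
g^{\rm pes}&:=\min\Big\{G,\ \log(\hat n+h)+\sqrt{h/(\hat n+h)}\Big\}.\label{eq:pes}
\end{align}
Their accuracy is governed by the relative error
\begin{equation}
z_i(t):=\I[r_i(t)<T]\cdot\frac{\hat n_i(t)-n_i(t)}{n_i(t)+h_i(t)} .
\end{equation}

\begin{prop}\label{prop:point}
Against any adversary, with probability at least $1-2T^{-3}$, the following hold for all arms and rounds:
\begin{equation}\label{eq:point}
z^2\leq\frac{h}{4(n+h)},\qquad z\leq g^{\rm plug}-\ell\leq z+\frac hn,\qquad 0\leq g^{\rm pes}-\ell\leq3\sqrt{\frac hn}.
\end{equation}
\end{prop}

On this event the pessimistic surrogate never understates a loss. It overcharges arm $j$ by a total of $\tilde O(\sqrt{\rho_j(T)ST})$, which the credit can absorb.

\begin{thm}\label{thm:pes}
Run Algorithm~\ref{alg} with $g=g^{\rm pes}$, $\Psi\equiv0$ and $b=\sqrt{ST/K}$. Then, against any adversary,
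\begin{equation}
R(T)\leq C\sqrt{KT(S+\log K)}\,\log T .
\end{equation}
\end{thm}

For a fixed alphabet, hiding the reward thus costs at most logarithmic factors. For a large alphabet, the bound exceeds that of the IID case by up to a factor of $\sqrt S$. We next remove this factor when the adversary has little adaptivity.

\section{Regret Bounds with a Multiscale Penalty}\label{sec:damp}

\subsection{Cancellation over Intervals}

Theorem~\ref{thm:pes} pays separately for the error in the count of each symbol. These errors are uncorrelated, so they cancel unless the adversary can choose symbols according to their signs.

\begin{prop}\label{prop:interval}
Let $\sigma:=22\sqrt{L+B}$. Against a $B$-adaptive adversary, with probability at least $1-3T^{-2}$, \eqref{eq:point} holds and, for all $i$ and $1\leq u\leq v\leq T$,
\begin{equation}\label{eq:interval}
\Big|\sum_{t=u}^v\frac{z_i(t)}{r_i(t)}\Big|\leq\sigma\sqrt{\frac{v-u+1}{r_i(u)}} .
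\end{equation}
On the same event, $\big|\sum_{t=1}^Tz_i(t)\big|\leq\sigma\sqrt{Tr_i(T)}$ for all $i$.
\end{prop}

These bounds do not involve $S$. The error in the player's own loss, however, is $\sum_t\ip{w(t)}{z(t)}$. The weights depend on the errors, and the errors persist over time, so this sum is not a martingale. Nor does \eqref{eq:interval} alone make it small, since $w$ may oscillate in step with $z$.

\subsection{The Penalty and the Regret Bound}

We penalize an arm for having been played recently. Let $J:=\lceil\log_2T\rceil$, and for $k\in[J]$ define the moving averages
\begin{equation}\label{eq:avg}
m_{i,k}(0):=\frac1K,\qquad m_{i,k}(t):=(1-2^{-k})\,m_{i,k}(t-1)+2^{-k}w_i(t)r_i(t).
\end{equation}
For $\lambda>0$ and $\theta:=J\sigma^2/\lambda$, let
\begin{equation}\label{eq:Psi}
\Psi_i(t):=\theta\sum_{s\leq t}r_i(s)+\lambda\sum_{k=1}^J\log\big(Km_{i,k}(t)\big).
\end{equation}
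For a fixed arm, the increments of the second term telescope. For the player they do not: the penalty grows when the weight is high, and is refunded when the weight is low. Every oscillation of $w$ therefore enlarges the penalty term on the left of Proposition~\ref{prop:generic}, which lowers the resulting bound on the surrogate loss. The following deterministic inequality says that this gain covers any correlation between $w$ and $z$.

\begin{prop}\label{prop:damp}
Let $w(1),\dots,w(T)$ be PMFs with positive entries, let $r_i(t)\geq1$ be nondecreasing in $t$, and let $z_i(t)$ be real numbers that satisfy \eqref{eq:interval}. Then
\begin{equation}
\Big|\sum_{t=1}^T\ip{w(t)}{z(t)}\Big|\leq\sum_{t=1}^T\ip{w(t)}{\Psi(t)-\Psi(t-1)}+2\lambda J+2\theta T .
\end{equation}
\end{prop}

\begin{thm}\label{thm:damp}
Run Algorithm~\ref{alg} with $g=g^{\rm plug}$, the penalty \eqref{eq:Psi} with $\lambda=\sigma\sqrt{KT}$, and $b=3\theta T+32LSG$. Then, against any $B$-adaptive adversary,
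\begin{equation}
R(T)\leq C\sqrt{KT(B+\log T)}\,\log^2T+CKS\log^3T .
\end{equation}
\end{thm}

The guarantee carries over to the original IMAB, where rewards are defined by the true PMFs and $H(\cdot)$ denotes entropy.

\begin{cor}\label{cor:iid}
If the arms are independent IID sources with PMFs $p_i$, then the algorithm of Theorem~\ref{thm:damp} with $B=0$ satisfies
\[
\E\sum_{t=1}^T\Big[\max_jH(p_j)-H(p_{I(t)})\Big]=\tilde O(\sqrt{KT}+KS).
\]
\end{cor}

\section{Lower Bounds}\label{sec:lower}

\begin{thm}\label{thm:lower}
There is an absolute constant $T_0$ such that, for all $T\geq\max\{KS,T_0\}$ and $B\in[0,\infty]$,
\begin{equation}
R^*_B(T)\geq c\sqrt{KT\min\{B+1,S\}}+\frac{cKS}{\log^9T}.
\end{equation}
\end{thm}

Using Theorem~\ref{thm:damp} when $B+1\leq S$ and Theorem~\ref{thm:pes} otherwise, we obtain \eqref{eq:main}. For example, with two arms and $S=\sqrt T$, the minimax regret is $\tilde\Theta(T^{1/2})$ against an oblivious adversary and $\tilde\Theta(T^{3/4})$ against an unrestricted one.

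The first term comes from the following construction. In an epoch of about $M$ rounds, each arm builds up an imbalance of order $\sqrt{KM}$ between two fresh symbols, and then repeats a single symbol. The repeated symbol tends to be the rarer one on the best arm, and the more common one on the others. With one adaptive bit per arm, the adversary can arrange that the observations are \emph{exactly} independent of which arm is best. It can therefore repeat this for $m$ epochs with the same best arm, and the regret accumulates to the order of $m\sqrt{KT/m}$. Each epoch uses three symbols and one bit, which explains the minimum of $B+1$ and $S$.

\section{Summary}\label{sec:sum}

Self-information rewards can be learned on individual sequences, even though they depend on symbols that the player never sees. We determined the minimax regret up to logarithmic factors for all $T\geq KS$ and all levels of adaptivity. Dropping the IID assumption leaves the order $\sqrt{KT}+KS$ unchanged, while adaptivity moves the alphabet size into the leading term. Our logarithmic factors do not match, and the algorithm of Theorem~\ref{thm:damp} needs an upper bound on $B$. Whether one algorithm can attain \eqref{eq:main} for all $B$ at once remains open.

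\appendices

\section{Proofs for Section~\ref{sec:generic}}

In the proofs of Propositions~\ref{prop:generic}, \ref{prop:point} and \ref{prop:interval} we condition on the randomness of the adversary. Then $x_i(t)$, $w_i(t)$ and $g_i(t)$ are functions of $I(1),\dots,I(t-1)$, and martingales refer to this filtration.

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $\Phi_i(t):=\Psi_i(t)-b(\rho_i(t)-1)$, and define
\[
W_t:=\sum_ie^{-\eta[\sum_{s\leq t}\hat g_i(s)+\Phi_i(t)]},\qquad W'_t:=\sum_ie^{-\eta[\sum_{s<t}\hat g_i(s)+\Phi_i(t)]} .
\]
Then $W_0=K$, and $w_i(t)$ is the $i$th term of $W'_t$ divided by $W'_t$. By Jensen's inequality,
\[
\frac{W_{t-1}}{W'_t}=\sum_iw_i(t)e^{\eta[\Phi_i(t)-\Phi_i(t-1)]}\geq e^{\eta\ip{w(t)}{\Phi(t)-\Phi(t-1)}} .
\]
Writing $g_I=g_{I(t)}(t)$ and $w_I=w_{I(t)}(t)$, we also have
\[
\frac{W_t}{W'_t}=1-\frac{\eta g_I}{1+\eta g_I/w_I}\leq\exp\Big(-\eta g_I+\frac{\eta^2G^2}{w_I}\Big).
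\]
Multiplying over $t$ and bounding $W_T$ below by its $j$th term gives
\[
\sum_t\big[g_I+\ip{w(t)}{\Phi(t)-\Phi(t-1)}\big]\leq\sum_t\hat g_j(t)+\Phi_j(T)+\frac{\log K}\eta+\eta G^2\sum_t\frac1{w_I}.
\]
Whenever $\rho_i$ increases, $w_i(t)\leq1/\rho_i(t)$. Hence $\sum_tw_i(t)[\rho_i(t)-\rho_i(t-1)]\leq\log\rho_i(T)\leq\log T$. Since $b+bK\log T\leq2bK\log T$, the claimed inequality holds with
\[
Y:=\frac{\log K}\eta+\eta G^2\sum_t\frac1{w_I}+\frac1\eta\log\Big(1+\sum_ie^{\eta\sum_t[\hat g_i(t)-g_i(t)]}\Big)+\Big|\sum_t\big[\ip{w(t)}{g(t)}-g_I\big]\Big| .
\]
Given the past, $1/w_I$ has mean $K$, and $e^{\eta\hat g_i(t)}$ has mean $1+\eta g_i(t)\leq e^{\eta g_i(t)}$. By Jensen's inequality, the third term thus has mean at most $\eta^{-1}\log(K+1)\leq2\eta^{-1}\log K$. The last sum is a martingale with increments bounded by $G$. Therefore $\E Y\leq3\eta^{-1}\log K+\eta G^2KT+G\sqrt T\leq5G\sqrt{KT\log K}$.
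\end{proof}

\section{Proofs for Section~\ref{sec:pes}}

We use Freedman's inequality \cite{Fr} in the following form. If a martingale starts at zero, has increments bounded by $a$ in absolute value, and has total conditional variance at most $V$, then its final value $M$ satisfies
\begin{equation}\label{eq:freedman}
\P\big[|M|>\sqrt{2VQ}+aQ\big]\leq2e^{-Q}\qquad\text{for all }Q>0 .
\end{equation}
For an arm $i$, whose index we omit, and a power of two $r<T$, let
\[
\xi_r(s):=\I[w(s)\geq1/r]\Big(\frac{\I[I(s)=i]}{w(s)}-1\Big).
\]
These are martingale differences whose absolute value and conditional variance are at most $r$. If $r(t)=r<T$, then $w(s)\geq1/r$ for all $s<t$, and so
\begin{equation}\label{eq:err}
\hat n(t)-n(t)=\sum_{s<t}\I[x(s)=x(t)]\,\xi_r(s).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
Apply \eqref{eq:freedman} with $Q=L$ to $\sum_s\I[x(s)=x,\,n(s)<\nu]\,\xi_r(s)$, whose total conditional variance is at most $r\nu$. There are at most $KST^2\leq T^3$ choices of the arm, the symbol $x$, the value $r$ and $\nu\in[T]$. By \eqref{eq:err}, with probability at least $1-2T^{-3}$, every round with $r(t)<T$ satisfies
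\[
(\hat n-n)^2\leq4rLn+2r^2L^2\leq h(n+h)/4 .
\]
This is the first claim, and it implies $|z|\leq1/2$. In such a round,
\[
\log(\hat n+h)-\ell=\log(1+h/n)+\log(1+z).
\]
We have $z-z^2\leq\log(1+z)\leq z$ and $z^2\leq h/(n+h)\leq\log(1+h/n)$. Hence
\[
z\leq\log(\hat n+h)-\ell\leq z+\log(1+h/n).
\]
Truncation at $G\geq\ell+1$ preserves both bounds, which proves the second claim.

Since $\hat n+h=(n+h)(1+z)$, the extra term in \eqref{eq:pes} lies between $|z|$ and $\sqrt{2h/n}$. The third claim follows from $|z|\leq\frac12\sqrt{h/n}$ and $\log(1+y)\leq\sqrt y$.

Finally, if $r(t)\geq T$, then $z=0$ and $h\geq eT$. Both surrogates equal $G$, and $0\leq G-\ell\leq\log(1+h/n)$, so all the claims hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pes}]
The losses of a round are fixed before $I(t)$ is drawn. Thus
\begin{equation}\label{eq:Rw}
R(T)=\E\max_j\sum_t\big[\ip{w(t)}{\ell(t)}-\ell_j(t)\big].
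\end{equation}
The maximum is at most $T\log T$, so an event of probability at most $3T^{-2}$ contributes $O(1)$.

Assume \eqref{eq:point}, fix $j$, and write $\rho=\rho_j(T)$. Then $h_j(t)\leq32L\rho$. Summing over each symbol and applying the Cauchy--Schwarz inequality gives $\sum_tn_j(t)^{-1/2}\leq2\sqrt{ST}$. Therefore
\[
\sum_t[g_j(t)-\ell_j(t)]\leq6\sqrt{32L\rho ST}\leq b\rho+288LST/b .
\]
Since $\ell\leq g$, Proposition~\ref{prop:generic} bounds the maximum in \eqref{eq:Rw} by $288LST/b+2bK\log T+Y$. Substitute $b$ and take expectations, using $Y\geq0$.
\end{proof}

\section{Proofs for Section~\ref{sec:damp}}

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
Let $Q:=L+B$. Fix an arm, a sequence $x'$ on its list, a power of two $r<T$, and an interval $\mathcal I\subseteq[T]$ of length $m$. Let $h=16Lr$, and let $n'(t)$ be the occurrence numbers of $x'$. Call a symbol \emph{light} if $x'$ contains it at most $mL/Q$ times within $\mathcal I$. Define the deterministic coefficients
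\[
a(s):=\I[x'(s)\text{ is light}]\sum_{t\in\mathcal I,\ t>s}\frac{\I[x'(t)=x'(s)]}{n'(t)+h}.
\]
The values of $n'(t)$ in this sum are distinct positive integers, so
\[
a(s)\leq\log\Big(1+\frac{mL}{Qh}\Big)\leq\sqrt{\frac m{16Qr}} .
\]
Two occurrences $t'\leq t$ of a symbol have $n'(t')-1$ occurrences before them. Expanding the square therefore gives
\[
\sum_sa(s)^2\leq2\sum_{t\in\mathcal I}\sum_{t'\leq t}\frac{\I[x'(t')=x'(t)]}{n'(t)}=2m .
\]
By \eqref{eq:freedman}, $|\sum_sa(s)\xi_r(s)|\leq\frac94\sqrt{mrQ}$ except with probability $2e^{-Q}$. There are at most $2^BT^4$ choices of the fixed objects, so these bounds hold simultaneously except with probability $2T^{-2}$. Assume that they do, and that \eqref{eq:point} holds.

Now let $x'$ be the emitted sequence, and suppose that $r(t)=r$ throughout $\mathcal I$. By \eqref{eq:err}, $\sum_sa(s)\xi_r(s)$ is the sum of $z(t)$ over the rounds of $\mathcal I$ with a light symbol. There are at most $Q/L$ other symbols. Since $|z(t)|\leq\frac12\sqrt{h/n(t)}$, one that occurs $m_x$ times in $\mathcal I$ contributes at most $\sqrt{hm_x}$. Together they contribute at most $\sqrt{hmQ/L}=4\sqrt{mrQ}$. Hence
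\[
\Big|\sum_{t\in\mathcal I}z(t)\Big|\leq\tfrac{25}4\sqrt{mrQ}.
\]
This also holds when $r\geq T$, since then $z=0$.

Split an arbitrary interval into the pieces on which $r(t)$ is constant. Each power of two occurs on at most one piece. Both claims follow by summing a geometric series, as $\frac{25}4(1-2^{-1/2})^{-1}<22$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:damp}]
Fix an arm and omit its index. Put $a_k:=2^{-k}$, $y(t):=w(t)r(t)$ and $e(t):=z(t)/r(t)$, so that $wz=ye$. Define
\[
\mathcal A:=\sum_{k=1}^J\sum_tw(t)\log\frac{m_k(t)}{m_k(t-1)},\qquad
\mathcal H:=\sum_{k=1}^J\sum_t\frac{a_k}{r(t)}\Big(\sqrt{y(t)}-\sqrt{m_k(t-1)}\Big)^2 .
\]

\emph{Step 1: the penalty dominates $\mathcal H$.} By concavity, $\log\frac{m_k(t)}{m_k(t-1)}\geq a_k\log\frac{y(t)}{m_k(t-1)}$. Also, for $y,m>0$,
\[
y\log(y/m)\geq2y\big(1-\sqrt{m/y}\big)=(\sqrt y-\sqrt m)^2+y-m .
\]
Using $a_k[y(t)-m_k(t-1)]=m_k(t)-m_k(t-1)$, we get
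\begin{equation}\label{eq:AH}
\mathcal A\geq\mathcal H+\sum_{k=1}^J\sum_t\frac{m_k(t)-m_k(t-1)}{r(t)}\geq\mathcal H-\frac JK .
\end{equation}
The last step is summation by parts, since $1/r(t)\leq1$ is nonincreasing and $m_k\geq0$.

\emph{Step 2: discounted errors.} For $0\leq k\leq J$ let $E_k(u):=\sum_{t=u}^T(1-a_k)^{t-u}e(t)$, with $0^0=1$. This is the expected sum of $e$ over $[u,u+\tau-1]\cap[T]$, where $\tau\geq1$ is geometric with mean $1/a_k$. By \eqref{eq:interval} and Jensen's inequality,
\begin{equation}\label{eq:Ek}
|E_k(u)|\leq\sigma\big/\sqrt{a_kr(u)} .
\end{equation}

\emph{Step 3: decomposition into scales.} Extend \eqref{eq:avg} to $k=0$, so that $m_0(t)=y(t)$ for $t\geq1$. Then $y=\sum_{k=1}^Jd_k+m_J$, where $d_k:=m_{k-1}-m_k$. Since $a_{k-1}=2a_k$,
\[
d_k(0)=0,\qquad d_k(t)=(1-a_{k-1})d_k(t-1)+a_k[y(t)-m_k(t-1)] .
\]
Unrolling this recursion gives
\[
\sum_td_k(t)e(t)=\sum_ua_k[y(u)-m_k(u-1)]E_{k-1}(u).
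\]
Write $m=m_k(u-1)$. By \eqref{eq:Ek} and $|y-m|\leq|\sqrt y-\sqrt m|\sqrt{2(y+m)}$, the $u$th term has absolute value at most
\[
\sqrt{\frac{a_k}r}\,|\sqrt y-\sqrt m|\cdot\sigma\sqrt{y+m}\leq\lambda\frac{a_k}r(\sqrt y-\sqrt m)^2+\frac{\sigma^2}{4\lambda}(y+m).
\]
Summing \eqref{eq:avg} over time shows that $\sum_um_k(u-1)\leq\sum_uy(u)+2^k/K$. As $\sum_{k=1}^J2^k\leq4T$,
\begin{equation}\label{eq:fine}
\sum_{k=1}^J\Big|\sum_td_k(t)e(t)\Big|\leq\lambda\mathcal H+\frac{J\sigma^2}{2\lambda}\sum_ty(t)+\frac{\sigma^2T}{\lambda K}.
\end{equation}
At the coarsest scale, $\sum_tm_J(t)e(t)=K^{-1}(1-a_J)E_J(1)+a_J\sum_uy(u)E_J(u)$. By \eqref{eq:Ek} and $T\leq1/a_J\leq2T$, its absolute value is at most
\begin{equation}\label{eq:coarse}
\frac{\sigma\sqrt{2T}}K+\sum_u\sigma\sqrt{\frac{y(u)w(u)}T}\leq\frac1K\Big(\frac\lambda2+\frac{\sigma^2T}\lambda\Big)+\sum_u\Big(\frac{\sigma^2y(u)}{2\lambda}+\frac{\lambda w(u)}{2T}\Big).
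\end{equation}

Combining \eqref{eq:AH}, \eqref{eq:fine} and \eqref{eq:coarse},
\[
\Big|\sum_tw(t)z(t)\Big|\leq\lambda\mathcal A+\theta\sum_ty(t)+\frac\lambda{2T}\sum_tw(t)+\frac1K\Big(\lambda J+\frac\lambda2+\frac{2\sigma^2T}\lambda\Big).
\]
The first two terms equal $\sum_tw(t)[\Psi(t)-\Psi(t-1)]$. Summed over the arms, the others give $\lambda(J+1)+2\sigma^2T/\lambda\leq2\lambda J+2\theta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:damp}]
We bound \eqref{eq:Rw} on the event of Proposition~\ref{prop:interval}. Fix $j$ and write $\rho=\rho_j(T)$. Since $\ell\leq g-z$, Propositions~\ref{prop:damp} and \ref{prop:generic} give
\[
\sum_t\ip{w(t)}{\ell(t)}\leq\sum_tg_j(t)+\Psi_j(T)-b\rho+2bK\log T+Y+2\lambda J+2\theta T .
\]
We have $r_j(t)\leq2\rho$ and $\sum_t1/n_j(t)\leq SG$. Hence
\[
\sum_t[g_j(t)-\ell_j(t)]\leq\sigma\sqrt{2T\rho}+32LSG\rho\leq\lambda+(\theta T+32LSG)\rho .
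\]
Moreover, $Km_{j,k}(T)\leq2KT\leq T^2$, so $\Psi_j(T)\leq2\theta T\rho+2\lambda J\log T$. By the choice of $b$, the terms containing $\rho$ cancel, and
\[
R(T)\leq\E Y+2bK\log T+C\lambda J\log T+2\theta T+O(1).
\]
It remains to substitute $\lambda=\sigma\sqrt{KT}$ and $\theta T=J\sigma\sqrt{T/K}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Let $\hat p_{i,t}(x):=(1+|\{s<t:x_i(s)=x\}|)/(t-1+S)$. Given all earlier symbols, $\ell_i(t)$ has mean
\begin{equation}\label{eq:iid}
\bar\ell_i(t)=\log(t-1+S)-H(p_i)-\Dkl(p_i\|\hat p_{i,t}).
\end{equation}
The bound $\E[1/(1+\mathrm{Bin}(n,p))]\leq1/((n+1)p)$ and Jensen's inequality give
\begin{equation}\label{eq:bin}
\E\log(1+\mathrm{Bin}(n,p))\geq\log((n+1)p).
\end{equation}
Consequently $\E\Dkl(p_i\|\hat p_{i,t})\leq\log\frac{t-1+S}t\leq S/t$. By \eqref{eq:iid}, the quantity in the corollary is at most $R(T)+KSG$.
\end{proof}

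\section{Proofs for Section~\ref{sec:lower}}

Theorem~\ref{thm:lower} follows from Lemmas~\ref{lem:adaptive} and \ref{lem:alphabet} below, since $R^*_B\geq R^*_0$. Throughout, $T\geq\max\{KS,T_0\}$ with $T_0$ large.

Our adversaries are randomized and do not depend on the algorithm, so we may assume that the player is deterministic. Let $\bar\ell_i(t)$ be the mean of $\ell_i(t)$ given the hidden parameters of the construction and the earlier symbols of all arms. These determine both $I(t)$ and the arm we compare with, so $\ell$ may be replaced by $\bar\ell$. If a construction ends before round $T$, all arms then repeat one unused symbol, which gives them equal losses.

\begin{lem}\label{lem:basic}
$R^*_0(T)\geq c\sqrt{KT}$.
\end{lem}

\begin{proof}
We follow \cite{ACFS}. Let $\epsilon=\sqrt{K/T}/10$. The arms are IID Bernoulli with parameter $1/4$, except for a uniformly random arm $j^*$ with parameter $1/4+\epsilon\leq1/3$. The divergence between the two laws is at most $6\epsilon^2$. Comparing with the instance that has no special arm, the chain rule and Pinsker's inequality bound the expected number of plays of $j^*$ by $T/K+T\sqrt{3\epsilon^2T/K}\leq0.7T$. The entropy gap is at least $\epsilon\log2$. By \eqref{eq:iid}, with alphabet size $2$,
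\[
R(T)\geq0.3\,\epsilon T\log2-\E\sum_t\max_i\Dkl(p_i\|\hat p_{i,t}).
\]
Each divergence is at most $\log(T+1)$. By Hoeffding's inequality \cite{Ho} and a union bound, with probability at least $1-1/T$ all of them are at most $C\log T/t$ for all $t\geq C\log T$. The last expectation is thus $O(\log^2T)$, which is negligible.
\end{proof}

\begin{lem}\label{lem:adaptive}
$R^*_B(T)\geq c\sqrt{KT\min\{B+1,S\}}$.
\end{lem}

\begin{proof}
We choose a small constant $\delta$ and then a large constant $C_0$. Let $m:=\lfloor\min\{B+1,S\}/C_0\rfloor$. If $m=0$, Lemma~\ref{lem:basic} suffices. Otherwise $m\leq B$ and $3m+1\leq S$. Put
\[
M:=\lfloor T/(4m)\rfloor\geq\lfloor C_0K/4\rfloor\geq K,\qquad d:=\lfloor\delta\sqrt{KM}\rfloor\leq\delta M .
\]

\emph{Construction.} Draw $j^*$ uniformly from $[K]$. There are $m$ epochs. Each has three fresh symbols $0,+,-$, fresh independent fair signs $\omega_i\in\{+,-\}$, and three stages.
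\begin{enumerate}
\item For $M$ rounds, all arms emit $0$.
\item For $2M$ rounds, arm $i$ emits $M+d$ copies of $\omega_i$ and $M-d$ copies of $-\omega_i$, in an independent uniformly random order.
\item Let $\mathcal V$ be the observations of the player so far, and let $\beta_i$ be the posterior PMF of $\omega_i$ given $\mathcal V$. Each arm is independently \emph{flagged} with probability $\min\{\beta_i(+),\beta_i(-)\}/\beta_i(\omega_i)$. For $M$ rounds, an unflagged arm emits $0$. A flagged arm emits $\omega_i$ if $i\neq j^*$, and $-\omega_i$ if $i=j^*$.
\end{enumerate}
By exchangeability, the symbols seen from an arm in stage 2 are successive draws without replacement from its urn. The likelihood therefore factors over the arms. The signs are independent given $\mathcal V$, and $\beta_i$ depends only on the symbols seen from arm $i$ in this stage. Given the private randomness, the sequence of an arm is determined by its $m$ flags, so the adversary is $B$-adaptive.

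\emph{The player learns nothing about $j^*$.} Suppose that the observations before an epoch are independent of $j^*$. Then so are $\mathcal V$, the signs and the flags, jointly. Given $\mathcal V$, the events ``$i$ is flagged and $\omega_i=+$'' and ``$i$ is flagged and $\omega_i=-$'' are equally likely. Given $\mathcal V$ and the flags, the signs of the flagged arms are thus independent and fair, and reversing one of them does not change their law. Hence $\mathcal V$, the flags and all the stage-3 symbols are jointly independent of $j^*$. By induction this holds in every epoch.

\emph{Flags are common.} Let $n_0:=\lfloor3M/K\rfloor$, and let $\epsilon_0$ be the total variation distance between the first $n_0$ draws from the two possible urns. It equals the distance between the numbers of $+$ drawn. Pass from one urn to the other by recoloring $2d$ balls, one at a time. One recoloring changes the probability of drawing $k$ plus signs by
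\[
\frac{n_0}{2M}\big(\P[Z=k-1]-\P[Z=k]\big),
\]
where $Z$ counts the plus signs in $n_0-1$ draws from the other balls. This hypergeometric law has sampling fraction at most $3/4$ and nearly balanced colors. It is unimodal, and by Stirling's formula its largest atom is at most $C/\sqrt{n_0}$. Thus $\epsilon_0\leq Cd\sqrt{n_0}/M\leq C\delta\leq1/12$.

The probability that arm $i$ is flagged is
\[
\sum_v\min\big\{\P[\mathcal V=v\mid\omega_i=+],\ \P[\mathcal V=v\mid\omega_i=-]\big\}.
\]
This is at least the probability that the two versions of $\mathcal V$ agree under any coupling. Couple the first $n_0$ draws from arm $i$ optimally, and everything else identically. If $N_i$ is the number of stage-2 plays of arm $i$, we obtain the lower bound $\P[N_i\leq n_0]-\epsilon_0$. At most $2K/3$ arms have $N_i>n_0$. Averaging over $i$, arm $j^*$ is flagged with probability at least $1/4$.

\emph{Regret in stage 3.} In the $k$th round of this stage, an unflagged arm loses $\log(M+k)$. A flagged arm loses $\log(M+k-d)$ if it is $j^*$, and $\log(M+k+d)$ otherwise. Given the observations and the flags, the played arm is $j^*$ with probability $1/K\leq1/2$. The expected loss of the player is therefore at least
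\[
\log(M+k)+\tfrac12\log(1-d^2/M^2)\geq\log(M+k)-d^2/M^2 .
\]
The expected loss of $j^*$ is at most $\log(M+k)-d/(8M)$. The stage contributes at least $d/8-d^2/M$ to the regret against $j^*$.

\emph{Regret in stages 1 and 2.} In stage 1 all losses are equal. After $k$ rounds of stage 2, let $y$ be the sum of the signs emitted by arm $i$, divided by $k+2$. Let $v$ be the average sign of its remaining balls. In the next round,
\[
\bar\ell_i-\log(1+k/2)=\tfrac12\log(1-y^2)+\tfrac v2\log\tfrac{1+y}{1-y}.
\]
In absolute value this is always at most $\log(2M)$, and at most $C(y^2+v^2)$ when $|y|\leq1/2$. Hoeffding's inequality holds for sampling without replacement \cite{Ho}. Since $K\leq M$, with probability at least $1-1/M$ all arms and all $0\leq k<2M$ satisfy
\[
|y|\leq\frac dM+C\sqrt{\frac{\log M}{k+1}},\qquad|v|\leq\frac dM+C\sqrt{\frac{\log M}{2M-k}} .
\]
Use the crude bound for $k\leq C\log M$ and the quadratic bound afterwards. The stage contributes at least $-C(d^2/M+\log^2M)$.

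For small $\delta$ and large $C_0$, each epoch thus contributes at least $d/16\geq c\sqrt{KM}$. The total is at least $c\sqrt{mKT}$.
\end{proof}

\begin{lem}\label{lem:alphabet}
$R^*_0(T)\geq cKS/\log^9T$.
\end{lem}

\begin{proof}
Let $q:=\lceil6\log T\rceil$ and $A:=\lfloor S/(74q^5)\rfloor$, and let $C_1$ be a large constant. If $A<C_1q^{13}$, then $S\leq Cq^{18}$ and $KS\leq\sqrt{KTS}\leq Cq^9\sqrt{KT}$, so Lemma~\ref{lem:basic} suffices. Assume $A\geq C_1q^{13}$, and put
\[
T_2:=AKq,\qquad T_1:=72q^4T_2,\qquad\gamma:=\frac{T_2}{32qT_1}=\frac1{2304q^5}.
\]

\emph{Two priors.} For $l$ uniform on $\{0,\dots,q-1\}$, let $\nu_0$ be the law of $\sin^2(\pi l/q)$ and $\nu_1$ the law of $\sin^2(\pi(l+\frac12)/q)$. Their moments of order less than $q$ agree, because $q$ equally spaced points integrate trigonometric polynomials of such degree exactly. With $u_l:=\sin^2(\pi l/(2q))$, every increasing $f$ satisfies
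\[
\int f\,d\nu_1-\int f\,d\nu_0=\frac1q\sum_{l=0}^{q-1}(-1)^l[f(u_{l+1})-f(u_l)]\geq\frac{2f(u_1)-f(0)-f(1)}q .
\]
Take $f(u)=\E\log(y+\mathrm{Bin}(n,u/2))$ with $y\geq1$ and $n\geq12q^4y$. Then $f(0)=\log y$ and $f(1)\leq\log n$. Since $u_1\geq q^{-2}$, \eqref{eq:bin} gives $f(u_1)\geq\log(n/(2q^2))$. Hence
\begin{equation}\label{eq:gap}
\int f\,d\nu_1-\int f\,d\nu_0\geq\frac1q\log\frac n{4q^4y}\geq\frac1q .
\end{equation}

\emph{Construction.} We use symbols $(a,1),(a,2),(a,3)$ for each \emph{slot} $a\in[A]$, and two \emph{toll} symbols. Each arm has independent hidden pairs $(U_{i,a},V_{i,a})$, one per slot. Their law is $\nu_1\otimes\nu_0$ for a \emph{plain} arm, $\nu_0\otimes\nu_1$ for a \emph{special} arm, and the equal mixture of these two for arm 1. Under $\P_0$ the arms $2,\dots,K$ are plain. Under $\P_j$, for $j\geq2$, arm $j$ is special instead.

In toll rounds, arm 1 alternates between the two toll symbols, and the other arms always emit the first. The game opens with one toll round, followed by two stages.
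\begin{enumerate}
\item Each of $T_1$ rounds is independently a toll round with probability $\gamma$. Otherwise a common slot $a$ is drawn uniformly. Each arm $i$ then independently emits $(a,1)$ with probability $U_{i,a}/2$, $(a,2)$ with probability $V_{i,a}/2$, and $(a,3)$ otherwise.
\item In each of $T_2$ rounds, a common slot $a$ is drawn uniformly, and all arms emit $(a,1)$.
\end{enumerate}
This adversary is oblivious. It needs at most $74AKq^5\leq T$ rounds and, with padding, $3A+3\leq S$ symbols.

\emph{Losses.} Condition on the common schedule of tolls and slots. By Chernoff's bound, except with probability $O(T^{-3})$, every slot occurs at least $36Kq^5$ times in stage 1 and at most $2Kq$ times in stage 2.

The part of $\bar\ell_i(t)$ that does not come from the toll is an average of $A$ terms in $[0,\log T]$, one per slot. Given the schedule, these terms are independent. Since $A\geq C_1q^{13}$, Hoeffding's inequality puts all these averages, over all $i$ and $t$, within $\gamma/50$ of their conditional means, except with probability $O(T^{-3})$.

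In stage 1 the conditional means are the same for all arms, by the symmetry between $(a,1)$ and $(a,2)$. In the $k$th toll round, $k\geq2$, arm 1 saves $\log(k/\lceil k/2\rceil)\in[\log\frac32,\log2]$. In stage 2 the term of a slot has conditional mean $\E f(U_{i,a})$, with $f$ as above, $n\geq36Kq^5$ and $y\leq3Kq$. So \eqref{eq:gap} applies. Outside an event that changes the regret by $O(1)$, every $i\geq2$ therefore satisfies
\begin{equation}\label{eq:losses}
\bar\ell_i(t)-\bar\ell_1(t)\ \begin{cases}\in[\gamma/4,\gamma]&\text{in stage 1},\\ \geq1/(4q)&\text{in stage 2, if $i$ is plain},\\ \leq-1/(4q)&\text{in stage 2, if $i$ is special}.\end{cases}
\end{equation}

\emph{Exploring or missing the special arm.} Let $N:=\lfloor Aq/10\rfloor$. Let $\mathcal E_j$ be the event that arm $j$ is played at most $N$ times in stage 1 and at most $T_2/2$ times in stage 2. If $\P_0[\mathcal E_j]\leq3/4$ for all $j\geq2$, then by \eqref{eq:losses} the regret against arm 1 under $\P_0$ is at least
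\[
\frac{K-1}4\min\Big\{\frac{\gamma N}4,\frac{T_2}{8q}\Big\}-O(1)\geq\frac{cKA}{q^4}.
\]

Otherwise $\P_0[\mathcal E_j]>3/4$ for some $j$. The slot of a round is independent of the arm chosen in it. The probability that some slot is seen at least $q$ times in the first $N$ stage-1 plays of arm $j$ is thus at most $A\binom NqA^{-q}\leq A(e/10)^q\leq1/4$.

Consider a sequence of observations in which arm $j$ shows each slot fewer than $q$ times in stage 1. Its likelihood is a polynomial of degree less than $q$ in each $U_{j,a}$ and each $V_{j,a}$. By moment matching, it has the same probability under $\P_0$ and $\P_j$. Hence $\P_j[\mathcal E_j]\geq1/2$. By \eqref{eq:losses}, the regret against arm $j$ under $\P_j$ is at least
\[
\frac12\cdot\frac{T_2}2\cdot\frac1{4q}-\gamma T_1-O(1)=\frac{KA}{32}-O(1).
\]
In both cases the regret is at least $cKA/q^4\geq cKS/q^9$.
\end{proof}

\end{document}
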